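# Optimal Constant Regret for Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who evaluates only $m$ of $K$ experts per round can have regret independent of the horizon when the loss is exp-concave. Saad and Blanchard (2023) left the optimal regret open. Their bounds range from $K$ to $K^2\log K$ for $m=2$ and differ by a logarithmic factor for larger $m$. We close both gaps. For learners that combine two experts, the optimal regret at confidence $1-\delta$ has order $(K/m)\log(1/\delta)+\log K$ against oblivious adversaries and $(K/m)\log(K/\delta)$ against adaptive ones. One algorithm attains both rates without knowing the horizon or $\delta$. For model selection aggregation from $T$ independent samples, we show that the optimal excess risk is the first rate divided by $T$. The previous fast rate was quadratic in $K/m$. Finally, probing two arms before each play gives regret $\Theta(K)$ in adversarial bandits when both losses are revealed, and $\Theta(\sqrt{KT})$ when only the winner's loss is revealed.

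## 1 Introduction

A forecaster often has more models than it can afford to run. Each evaluation may require a simulation, a call to a large network, or a paid consultation. The forecaster must then use the same few evaluations both to predict and to learn which models are good.

If all $K$ experts are evaluated and the loss is exp-concave, exponential weights has regret $O(\log K)$ at every horizon $T$ (Cesa-Bianchi and Lugosi, 2006). If only one is evaluated, the problem is a multi-armed bandit and the regret has order $\sqrt{KT}$. Saad and Blanchard (2023) showed that a second evaluation already restores constant regret. With $m\ge3$ evaluations per round, they obtain $O((K/m)\log(K/\delta))$ with probability $1-\delta$. With $m=2$, when the prediction must use the evaluated experts, they obtain $O(K^2\log(K/\delta))$. Their lower bound is $\Omega(K/m)$, and they leave the gaps open. The fast rate known for independent samples is also quadratic in $K/m$ (Saad and Blanchard, 2021).

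Constant regret requires a balance between two quadratic terms. Averaging two experts saves an amount proportional to their squared loss difference. Estimating unobserved losses costs a variance term. The saving occurs among experts with large weight, but the learner must also monitor experts with small weight.

We measure all losses against one sampled reference expert. The remaining evaluations come from a mixture of the current weights and the uniform distribution. We then choose a mirror map whose curvature matches the resulting observation probabilities. With independent samples, one knockout tournament selects the reference and a second selects its partner.

**Contributions.**
**(i)** We give an algorithm with regret $O((K/m)\log(1/\delta)+\log K)$ against oblivious adversaries for every $m\ge2$, and prove a matching lower bound.
**(ii)** We show that adaptive adversaries raise the optimal regret to order $(K/m)\log(K/\delta)$, which the same algorithm attains.
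**(iii)** We determine the optimal rate of model selection aggregation with $m$ evaluations per sample.
**(iv)** We determine the minimax regret of adversarial bandits with two probes under both forms of probe feedback.

## 2 Related Work

For general bounded losses, limited advice leads to regret that grows as $\sqrt T$ (Seldin et al., 2014; Kale, 2014). The closest work to ours is Saad and Blanchard (2023). We take three ideas from it: predicting with the midpoint of a random pair, centering estimates at a played expert, and adding a quadratic bias. Centering also appears in Cesa-Bianchi and Shamir (2018) and Thune and Seldin (2018). In learning-to-defer, Montreuil et al. (2026) similarly observe a reference expert on every record and reweight only the sampled terms. Changing the mirror map to remove a logarithm goes back to Audibert and Bubeck (2009), and Bubeck et al. (2018) use sums of regularizers.

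With complete observations, the optimal aggregation rate is $(\log K)/T$ (Tsybakov, 2003). The star algorithm attains it with high probability by pairing an empirical risk minimizer with a second expert (Audibert, 2007), and midpoints suffice (Kanade et al., 2024). We follow this two-step plan, using tournaments with growing match lengths as in Feige et al. (1994) and Even-Dar et al. (2006).

Bhaskara et al. (2023) study bandits in which the learner probes a few arms and plays the best one. For independent stochastic arms, they obtain regret $O(K^2)$ with three probes that reveal their values. They obtain $O(K^2\log T)$ with two probes that reveal the winner. Their guarantee for correlated arms grows with the horizon, and their bandit results do not cover adversarial losses.

## 3 Preliminaries

Write $[K]=\{1,\dots,K\}$. Logarithms are natural unless a base is shown, and asymptotic notation hides only universal constants.

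**Losses.** Predictions lie in a convex set. We assume that the loss $L$ is $\eta$-exp-concave with range $B$. That is, $z\mapsto e^{-\eta L(z,y)}$ is concave and $|L(z,y)-L(z',y)|\le B$ for all $z,z',y$. Set
$$c=B+2/\eta .$$
For the square loss on $[0,1]$, we may take $B=1$, $\eta=1/2$ and $c=5$. Given advice $F_1,\dots,F_K$ and an outcome $y$, the *normalized losses* are $\ell_i=L(F_i,y)/c$.

**Lemma 1 (Midpoint gain).** *For all $i,j\in[K]$,*
$$|\ell_i-\ell_j|\le1,\qquad \frac1c\,L\Big(\frac{F_i+F_j}2,y\Big)\le\frac{\ell_i+\ell_j}2-\frac{(\ell_i-\ell_j)^2}4. \tag{1}$$

Saad and Blanchard (2023) use an inequality of this form. Our upper bounds need no other property of the loss.

**Concentration.** We use one standard martingale bound. Here $\mathbb E_t$ denotes expectation given the history before step $t$.

**Lemma 2 (Deviation bound).** *Let $(X_t)$ be adapted, let $\theta,u>0$, and suppose $|\theta X_t|\le1$. With probability at least $1-e^{-u}$, for all $n$ simultaneously,*
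$$\sum_{t\le n}X_t\le\sum_{t\le n}\big(\mathbb E_tX_t+\theta\,\mathbb E_tX_t^2\big)+\frac u\theta .$$

Both lemmas are proved in Appendix A.

## 4 Prediction with Limited Advice

### 4.1 Protocol and Regret

Fix $2\le m\le K$. Round $t$ proceeds as follows.

1. The adversary chooses hidden advice $F_{t,1},\dots,F_{t,K}$ and an outcome $y_t$.
2. The learner chooses a set $O_t$ of at most $m$ experts and a probability vector $w_t$ supported on $O_t$.
3. The learner predicts $\widehat F_t=\sum_iw_{t,i}F_{t,i}$ and observes the losses of the experts in $O_t$.

A *pair learner* uses at most two nonzero weights in each round. The regret is
$$\operatorname{Reg}_T(i)=\sum_{t\le T}\big(L(\widehat F_t,y_t)-L(F_{t,i},y_t)\big),\qquad \operatorname{Reg}_T=\max_i\operatorname{Reg}_T(i).$$
An *oblivious* adversary fixes the whole sequence in advance. An *adaptive* adversary may use the learner's choices in earlier rounds.

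### 4.2 Limitations of standard updates

The following informal calculation motivates the algorithm. It is not used in the proofs.

Draw a reference $J$ from the current weights $p$, and put $x_i=\ell_J-\ell_i$. By (1), averaging $J$ with a second draw from $p$ saves about $\sum_ip_ix_i^2$. Suppose expert $i$ is observed with probability $q_i$. Mirror descent with coordinate map $\varphi$ then pays about $\sum_ix_i^2/(q_i\varphi'(p_i))$ for estimation. The saving covers this cost if
$$\varphi'(p_i)\gtrsim\frac1{p_iq_i}.$$

Uniform observation has $q_i\approx m/K$. It leads to exponential weights, with initial divergence $(K/m)\log K$. Observation in proportion to the weights leads to the logarithmic barrier. Its divergence from a single expert is infinite, which puts a factor $\log T$ in the usual bound.

We take $q_i\approx\min\{1,m(p_i+1/K)\}$. The matching map behaves like entropy below $1/K$, like a barrier between $1/K$ and $1/m$, and like entropy again above $1/m$. Its initial divergence is $O(K/m+\log K)$.

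### 4.3 Mirror Descent Against a Sampled Reference

#### 4.3.1 Sampling and updating

Define the increasing bijection $\varphi:(0,\infty)\to\mathbb R$ by
$$\varphi(u)=\log u+\frac{2K}{m-1}\log\frac{Ku}{1+Ku}. \tag{2}$$

**Algorithm 1.** Let $p_1$ be uniform and let $\lambda=1/80$. In round $t$:

1. Draw a reference $J_t\sim p_t$.
2. Make $m-1$ further independent draws. For each, toss a fair coin, then draw from $p_t$ on heads and uniformly on tails. Let $S_t$ be the set of experts drawn in this step, so that
$$q_{t,i}=\Pr\nolimits_t(i\in S_t)=1-\Big(1-\frac{p_{t,i}+1/K}2\Big)^{m-1}.$$
3. Let $I_t$ be the first draw of step 2 if its coin was heads, and let $I_t=J_t$ otherwise. Predict $(F_{t,I_t}+F_{t,J_t})/2$ and observe $O_t=S_t\cup\{J_t\}$.
4. With $x_{t,i}=\ell_{t,J_t}-\ell_{t,i}$, form
$$g_{t,i}=\frac{\mathbf 1\{i\in S_t\}}{q_{t,i}}\Big(x_{t,i}+\frac{x_{t,i}^2}{32}\Big).$$
5. Set $p_{t+1,i}=\varphi^{-1}\big(\varphi(p_{t,i})+\lambda g_{t,i}-\nu_t\big)$, where $\nu_t$ is the unique number that makes the weights sum to one.

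This is a pair learner, and it uses only observed losses.

#### 4.3.2 Guarantees

**Theorem 3 (Constant regret with limited advice).** *For every adaptive adversary, every $i\in[K]$ and every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\sup_T\operatorname{Reg}_T(i)\le c\Big(80\log K+1500\,\frac Km\log\frac2\delta\Big). \tag{3}$$

The proof is in Appendix B. Against an oblivious adversary, the best expert at a given horizon is not random, so (3) bounds $\operatorname{Reg}_T$. Against an adaptive adversary, a union bound replaces $\delta$ by $\delta/K$. Integrating the tails bounds the expected regret. Thus the regret is $O(c\min\{T,\mathcal R\})$, where $\mathcal R$ is the appropriate entry below.

| Adversary | In expectation | With probability $1-\delta$, for $\delta\le1/16$ |
|---|---|---|
| Oblivious | $K/m+\log K$ | $(K/m)\log(1/\delta)+\log K$ |
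| Adaptive | $(K/m)\log K$ | $(K/m)\log(K/\delta)$ |

All four entries are optimal.

**Theorem 4 (Matching lower bounds).** *There is a universal $c_0>0$ with the following property. Take the square loss on $[0,1]$, and let $K\ge4$, $2\le m\le K$, $T\ge1$ and $\delta\le1/16$. For every pair learner and each entry $\mathcal R$ of the table, some adversary of the indicated type forces regret at least $c_0\min\{T,\mathcal R\}$. This holds in expectation for the first column and with probability at least $\delta$ for the second. If $m\le K/4$, the same bounds hold for all learners.*

The proof is in Appendix C. In particular, the minimax expected regret for $m=2$ and large $T$ is $\Theta(K)$ against oblivious adversaries and $\Theta(K\log K)$ against adaptive ones. The last sentence of the theorem needs some restriction on $m$, because at $m=K$ exponential weights has regret $O(\log K)$ with probability one.

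### 4.4 Learning from Independent Samples

Now suppose that $(F_1,\dots,F_K,Y)$ has an unknown law with integrable losses. On each of $T$ independent samples, the learner observes the losses of at most $m$ experts, chosen using earlier observations. It then outputs a probability vector $w$. Its excess risk is
$$\mathcal E(w)=\mathbb E\,L\Big(\sum_iw_iF_i,Y\Big)-\min_i\mathbb E\,L(F_i,Y).$$

**The schedule.** Put $h=K/(m-1)$ and $s=\lceil\log_2h\rceil\ge1$. If $T<48h$, output any expert. Otherwise define
$$n_r=\Big\lfloor\frac{(3/2)^r\,T}{72h}\Big\rfloor,\quad\theta_r=\frac{(4/5)^r}8\quad(1\le r\le s),\qquad n_{s+1}=\Big\lfloor\frac T4\Big\rfloor,\quad\theta_{s+1}=\frac12 .$$
A tournament starts with all $K$ experts. In each round $r\le s$, the survivors are paired arbitrarily, with a bye if their number is odd. The expert with the lower score in each pair advances. At most $m-1$ experts reach round $s+1$, which is a single match won by the lowest score. Every score in round $r$ is an average over $n_r$ samples that were not used in earlier rounds. Ties are broken arbitrarily.

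**Algorithm 2.**

1. Run a tournament in which the score is the average loss, and opponents are evaluated on the same samples. Call the winner $J$.
2. Set $\gamma_0=1/8$ and $\gamma_r=\gamma_{r-1}+\theta_r/8$. Run a second tournament on new samples, observing $J$ on every sample. The score of $j$ in round $r$ is the average of
$$\frac{\ell_j-\ell_J}2-\frac{\gamma_{r-1}+\gamma_r}2\,(\ell_j-\ell_J)^2. \tag{4}$$
3. Output the midpoint of $J$ and the second winner $I$.

The first winner need not be near-optimal at the fast rate. We show instead that it has a good partner. The increasing coefficient in (4) then absorbs the estimation error in each round of the search for a partner.

**Theorem 5 (Optimal aggregation with limited advice).** *Algorithm 2 uses at most $T$ samples and at most $m$ experts per sample. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(w)=O\Big(c\,\frac{(K/m)\log(2/\delta)+\log K}T\Big).$$
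*Conversely, take the square loss on $[0,1]$, $K\ge4$ and $\delta\le1/16$. For every learner there is a law under which, with probability at least $\delta$,*
$$\mathcal E(w)=\Omega\Big(\min\Big\{1,\frac{(K/m)\log(1/\delta)+\log K}T\Big\}\Big).$$

The proof is in Appendix D. At constant confidence, evaluating about $K/\log K$ experts per sample therefore gives the same rate as evaluating all of them.

### 4.5 Bandits with Probes

In the probing model, round $t$ has a loss vector $\ell_t\in[0,1]^K$. The learner probes at most $m$ arms and suffers the smallest of their losses. Regret is measured against the best fixed arm. Under *value feedback*, all probed losses are revealed. Under *winner feedback*, only the identity and loss of the best probed arm are revealed, with ties going to the lower index.

**Theorem 6 (Adversarial bandits with probes).** *Against oblivious adversaries, the minimax expected regret is:*

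*(a) $\Theta(\min\{T,K/m\})$ under value feedback, for $2\le m\le K/2$;*

*(b) $\Theta(\sqrt{KT})$ under winner feedback, for $m=2$ and $T\ge K\ge16$.*

*The lower bound in (b) holds even for loss vectors that are independent and identically distributed over time.*

The proof is in Appendix E. Part (a) improves the $O(K^2)$ bound of Bhaskara et al. (2023) to $O(K)$, with one fewer probe and no stochastic assumption. Part (b) shows that their logarithmic bound for winner feedback cannot extend to correlated arms.

## 5 Conclusion

With exp-concave losses, limiting the learner to $m$ experts per round adds $\Theta(K/m)$ to the optimal expected regret against an oblivious adversary. Against an adaptive adversary, it multiplies that regret by $\Theta(K/m)$. The additive rate also governs aggregation from independent samples, and midpoints of two experts attain all these bounds. Our algorithms require an upper bound on the scale $c$, and we have not optimized the numerical constants.

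## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi and O. Shamir. Bandit regret scaling with the effective loss range. *ALT*, 2018.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
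- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR*, 2024.
- Y. Montreuil, L. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Consistent learning-to-defer with expert-conditional advice. arXiv:2603.14324, 2026.
- E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. *NeurIPS*, 2021.
- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023.
- Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
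- T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

# Appendix

Appendix A proves the preliminary lemmas. Appendices B and C prove the online upper and lower bounds. Appendix D treats independent samples, and Appendix E treats probes.

## A Preliminary Lemmas

### A.1 Proof of Lemma 1

The first claim follows from $B\le c$. For the second, put $L_i=L(F_i,y)$ and $z=\eta|L_i-L_j|/2$. Exp-concavity bounds the loss of the midpoint by
$$-\frac1\eta\log\frac{e^{-\eta L_i}+e^{-\eta L_j}}2=\frac{L_i+L_j}2-\frac1\eta\log\cosh z .$$
For $0\le v\le z$, the inequality $e^{2v}\ge1+2v$ gives $\tanh v\ge v/(1+v)\ge v/(1+z)$. Integrating yields $\log\cosh z\ge z^2/(2+2z)$. Since $z\le\eta B/2$,
$$\frac1\eta\log\cosh z\ge\frac{(L_i-L_j)^2}{8/\eta+4B}=\frac{(L_i-L_j)^2}{4c}.$$
Dividing by $c$ proves (1). ∎

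### A.2 Proof of Lemma 2

For $|z|\le1$ we have $e^z\le1+z+z^2$. Hence $\mathbb E_te^{\theta X_t}\le\exp(\theta\mathbb E_tX_t+\theta^2\mathbb E_tX_t^2)$. It follows that
$$\exp\Big(\theta\sum_{t\le n}\big(X_t-\mathbb E_tX_t-\theta\mathbb E_tX_t^2\big)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality, the probability that it ever exceeds $e^u$ is at most $e^{-u}$. ∎

## B The Online Upper Bound

### B.1 Properties of the mirror map

Differentiating (2) gives
$$\varphi'(u)=\frac{\kappa(u)}u,\qquad\kappa(u)=1+\frac2{(m-1)(u+1/K)}.$$
Since $m-1\ge m/2$ and $m\le K$, we have $\kappa(u)\le5K/m$ for all $u\ge0$. The inequality $(1-r)^n\le1/(1+nr)$, with $n=m-1$ and $r=(p_{t,j}+1/K)/2$, gives
$$\frac1{q_{t,j}}\le\kappa(p_{t,j})\le\frac{5K}m. \tag{5}$$
Also $u\kappa(u)\le u+2/(m-1)$ and $|S_t|\le m-1$. Therefore, for every realization,
$$\sum_{j\in S_t}\frac{p_{t,j}}{q_{t,j}}\le3. \tag{6}$$

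For $u>0$ and $v\ge0$, define the Bregman divergence $D(v,u)=\int_u^v(\varphi(z)-\varphi(u))\,dz\ge0$. For vectors, sum it over coordinates.

**Lemma B.1 (Pathwise bound).** *For every $i$, every $T$ and every realization,*
$$\sum_{t\le T}g_{t,i}\le80\Big(\log K+\frac{9K}m\Big)+\sum_{t\le T}\sum_{j\in S_t}\frac{p_{t,j}}{q_{t,j}}\Big(x_{t,j}+\frac{x_{t,j}^2}{16}\Big).$$

*Proof.* **Bounding the initial divergence.** Exchanging the order of integration gives
$$D(0,1/K)=\int_0^{1/K}z\varphi'(z)\,dz=\int_0^{1/K}\kappa(z)\,dz\le\frac5m .$$
Moreover,
$$D(1,1/K)\le\varphi(1)-\varphi(1/K)\le\log K+\frac{2K}{m-1}\log2\le\log K+\frac{4K}m .$$
The unit vector $e_i$ thus satisfies $D(e_i,p_1)\le\log K+9K/m$.

**Bounding one coordinate step.** Fix $u>0$ and a real number $b\le\kappa(u)/4$. The function $\varphi'$ is decreasing, and $\kappa(2u)\ge\kappa(u)/2$. Hence $\varphi'\ge\kappa(u)/(4u)$ on $(0,2u]$.

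The concave function $v\mapsto b(v-u)-D(v,u)$ has derivative $b-\varphi(2u)+\varphi(u)\le0$ at $v=2u$. Its maximum therefore lies in $[0,2u]$. On that interval, $D(v,u)\ge\kappa(u)(v-u)^2/(8u)$. Maximizing the resulting quadratic gives
$$b(v-u)-D(v,u)\le\frac{2b^2u}{\kappa(u)}\qquad\text{for all }v\ge0. \tag{7}$$

**Summing the steps.** The update rule and the three-point identity for $D$ give
$$\lambda\langle g_t,e_i-p_t\rangle=D(e_i,p_t)-D(e_i,p_{t+1})+\lambda\langle g_t,p_{t+1}-p_t\rangle-D(p_{t+1},p_t).$$
The normalizer $\nu_t$ cancels because $e_i$ and $p_{t+1}$ both sum to one.

By (5), $\lambda|g_{t,j}|\le\frac{33}{32}\lambda\,\kappa(p_{t,j})\le\kappa(p_{t,j})/4$, so (7) applies to each coordinate. Using (5) again, the last two terms together are at most
$$2\lambda^2\sum_j\frac{p_{t,j}\,g_{t,j}^2}{\kappa(p_{t,j})}\le2\lambda^2\Big(\frac{33}{32}\Big)^2\sum_{j\in S_t}\frac{p_{t,j}}{q_{t,j}}x_{t,j}^2\le\frac\lambda{32}\sum_{j\in S_t}\frac{p_{t,j}}{q_{t,j}}x_{t,j}^2 .$$
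Sum over $t$, divide by $\lambda$, and substitute the definition of $g_t$ in $\langle g_t,p_t\rangle$. ∎

### B.2 Proof of Theorem 3

**Splitting the regret.** By (1), the regret to expert $i$ in round $t$, divided by $c$, is at most $x_{t,i}-x_{t,I_t}/2-x_{t,I_t}^2/4$. Lemma B.1 then gives
$$\frac{\operatorname{Reg}_T(i)}c\le80\Big(\log K+\frac{9K}m\Big)+\sum_{t\le T}Z_t+\sum_{t\le T}W_t, \tag{8}$$
where
$$Z_t=-\frac{x_{t,I_t}}2-\frac{x_{t,I_t}^2}4+\sum_{j\in S_t}\frac{p_{t,j}}{q_{t,j}}\Big(x_{t,j}+\frac{x_{t,j}^2}{16}\Big),\qquad W_t=x_{t,i}-g_{t,i}.$$
Let $\mathbb E_t$ condition on the past and on the adversary's choice in round $t$. We drop the index $t$ when it is clear.

**Using the midpoint gain.** Put $V=\sum_{j,k}p_jp_k(\ell_j-\ell_k)^2$. With probability $1/2$, the experts $I$ and $J$ are independent draws from $p$. Otherwise $x_I=0$. Thus $\mathbb E_tx_I=0$ and $\mathbb E_tx_I^2=V/2$. Since $S$ is independent of $J$,
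$$\mathbb E_t\sum_{j\in S}\frac{p_j}{q_j}x_j=0,\qquad\mathbb E_t\sum_{j\in S}\frac{p_j}{q_j}x_j^2=V.$$
Consequently, $\mathbb E_tZ=-V/8+V/16=-V/16$.

Because every $|x_j|\le1$,
$$|Z|\le\frac34|x_I|+\frac{17}{16}\sum_{j\in S}\frac{p_j}{q_j}|x_j| .$$
By (6), the coefficients on the right sum to at most $4$. Hence $|Z|\le4$, and Cauchy–Schwarz gives
$$\mathbb E_tZ^2\le4\Big(\frac34\cdot\frac V2+\frac{17}{16}V\Big)\le6V .$$
Therefore $\mathbb E_tZ+\mathbb E_tZ^2/96\le0$. By Lemma 2, with probability at least $1-\delta/2$,
$$\sup_T\sum_{t\le T}Z_t\le96\log\frac2\delta .$$

**Controlling the comparator's estimate.** Condition also on $J$, and write $x=x_{t,i}$. Then $W$ has mean $-x^2/32$. By (5), its second moment is
$$x^2-2x^2\Big(1+\frac x{32}\Big)+\frac{x^2}{q_i}\Big(1+\frac x{32}\Big)^2\le\frac{2x^2}{q_i}\le\frac{10K}m\,x^2 .$$
Also $|W|\le10K/m$. With $\theta=m/(320K)$, averaging over $J$ gives $\mathbb E_tW+\theta\,\mathbb E_tW^2\le0$. By Lemma 2, with probability at least $1-\delta/2$,
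$$\sup_T\sum_{t\le T}W_t\le\frac{320K}m\log\frac2\delta .$$

Substitute both bounds in (8). Since $\log(2/\delta)\ge\log2$ and $720/\log2+96+320<1500$, we obtain (3). ∎

## C Proof of Theorem 4

Each construction lasts $n\le T$ rounds. Afterward all experts give identical advice, so the regret stays fixed. A lower bound for a random oblivious sequence implies the same bound for some fixed sequence. Since a sum of two terms is at most twice the larger, we may treat the terms in each table entry separately.

**The term $\log K$.** This is the usual halving construction. Let $n=\min\{T,\lfloor\log_2K\rfloor\}$. Assign every string in $\{0,1\}^n$ to at least one expert as its advice, and draw the outcomes as independent fair bits. Some expert has zero loss. In each round, the learner loses at least $1/4$ with conditional probability at least $1/2$. The regret is therefore at least $n/8$ in expectation, and at least $n/8$ with probability at least $1/2$.

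In the remaining constructions, every outcome is $0$. All advice is $1$ unless stated otherwise.

**The term $K/m$ in expectation.** Let $m\le K/4$ and $n=\min\{T,\lfloor K/(2m)\rfloor\}$. A uniformly random expert always advises $0$, so the regret is nonnegative. With probability at least $1/2$, this expert is not observed in the $n$ rounds, and the regret is $n$. For $m>K/4$, the term $\log K$ already suffices.

**The term $(K/m)\log(1/\delta)$ for $m\le K/4$.** Let $n=\min\{T,\lfloor\frac K{4m}\log_2\frac1\delta\rfloor\}$. A uniformly random expert $i^\star$ advises independent fair bits.

Fix the learner's randomness, and consider its run when all advice is $1$. Let $N_i$ count the observations of expert $i$ in that run. Since $\sum_iN_i\le mn$, with probability at least $1/2$ we have $N_{i^\star}\le2mn/K\le n/2$.

Given such an $i^\star$, it advises $1$ in all those rounds with probability at least $2^{-2mn/K}\ge\sqrt\delta$. The actual run then coincides with the run above, and the learner's loss is $n$. Independently, with probability at least $1/2$, the expert advises $0$ in at least half of the other rounds. Thus
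$$\Pr(\operatorname{Reg}_T\ge n/4)\ge\sqrt\delta/4\ge\delta .$$

**The same term for pair learners and $m>K/4$.** It suffices to force regret of order $\min\{T,\log(1/\delta)\}$. Let $n=\min\{T,\lfloor\log_3(1/\delta)\rfloor\}$. In each round, a uniformly random one of the first three experts advises $0$. A pair learner gives it zero weight with conditional probability at least $1/3$. With probability at least $3^{-n}\ge\delta$, this happens in every round, and the regret is at least $n/3$.

**The term $(K/m)\log K$ for adaptive adversaries.** The preceding bounds suffice if $m>K/4$ or if $K$ is below a universal constant. Assume therefore that $m\le K/4$ and $e^{-\sqrt K/384}\le1/4$. Let $n=\min\{T,\lfloor\frac K{4m}\log_2K\rfloor\}$.

Mark each expert independently with probability $\pi=1/48$. A marked expert advises independent fair bits until the learner observes it advising $0$. It is then *exposed*, and it advises $1$ from the next round on.

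Fix the learner's randomness. The event that a given transcript occurs is an intersection of $K$ events, each involving only one expert's mark and bits. These variables therefore remain independent across experts given the transcript. An unexposed expert that has been observed $N$ times is marked with posterior probability
$$\frac{\pi2^{-N}}{1-\pi+\pi2^{-N}}\in\big[\pi2^{-N},\,\pi\big]. \tag{9}$$
Given that it is marked, its bits in unobserved rounds are still independent and fair.

We first bound the learner's gain. Let $v_t$ be the weight it places on experts advising $0$ in round $t$. By (9), $\mathbb Ev_t\le\pi/2$. Its loss is $(1-v_t)^2\ge1-2v_t$. Hence $G=n-\sum_{t\le n}(1-v_t)^2$ is nonnegative and has mean at most $\pi n$. In particular, $\Pr(G>n/8)\le1/6$.

We next find a good expert. By Markov's inequality, with probability at least $11/12$, at most $K/4$ experts are exposed. At least $K/2$ experts are observed at most $2mn/K\le n/2$ times. On such a transcript, at least $K/4$ of those experts are unexposed. By (9), each of them independently has advised $0$ at least $n/4$ times with conditional probability at least
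$$\tfrac12\,\pi\,2^{-2mn/K}\ge\frac\pi{2\sqrt K}.$$
The conditional probability that none has done so is at most $e^{-\sqrt K/384}\le1/4$.

Thus, with probability at least $2/3$, some expert has loss at most $3n/4$ over the $n$ rounds. No expert has loss above $n$ over these rounds. It follows that
$$\Pr\Big(\operatorname{Reg}_T\ge\frac n8\Big)\ge\frac23-\frac16=\frac12,\qquad\mathbb E\operatorname{Reg}_T\ge\frac23\cdot\frac n4-\frac n{48}\ge\frac n8 .\qquad∎$$

## D Proof of Theorem 5

### D.1 The upper bound

If $T<48h$, the claim follows from $\mathcal E(w)\le c$ and $h\le2K/m$. Assume $T\ge48h$, so that every $n_r\ge1$.

**Counting samples.** For $r\le s$, put $k_r=K/2^{r-1}>m-1$. Round $r$ has $\lceil k_r\rceil\le2k_r$ survivors. In the first tournament, one sample serves $\lfloor m/2\rfloor$ pairs, which contain at least $m-1$ experts. In the second, one sample serves $J$ and $m-1$ survivors, and opponents may use different samples.

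Each tournament therefore needs at most $\lceil2k_r/(m-1)\rceil\le6h2^{-r}$ batches of $n_r$ samples in round $r$. Its final round needs one batch. Its total is at most
$$\frac T{12}\sum_{r\ge1}(3/4)^r+\frac T4=\frac T2 .$$

**Allocating the error.** Let $u_r=\log(6\cdot2^r/\delta)$ for $r\le s$, and let $u_{s+1}=\log(4m/\delta)$. We have $\sum_r\theta_r\le1$, $n_r\ge(3/2)^rT/(144h)$ for $r\le s$, and $n_{s+1}\ge T/8$. Hence
$$\varepsilon:=\sum_{r=1}^{s+1}\frac{u_r}{\theta_rn_r}\le\frac{1152h}T\sum_{r\le s}\Big(\frac56\Big)^ru_r+\frac{16u_{s+1}}T=O\Big(\frac{(K/m)\log(2/\delta)+\log K}T\Big).$$

Write $\Delta_i=\mathbb E\ell_i-\min_j\mathbb E\ell_j$ and $d(i,j)=\big(\mathbb E(\ell_i-\ell_j)^2\big)^{1/2}$. The function $d$ satisfies the triangle inequality. Given the first winner $J$, define
$$f_j(\gamma)=\frac{\Delta_J+\Delta_j}2-\gamma\,d(J,j)^2 .$$
By (1), $\mathcal E(w)\le c\,f_I(1/4)$. We will show that $f_I(1/4)\le64\varepsilon$.

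**Showing that the reference has a good partner.** Let $i_0$ be a best expert. Let $i_r$ be the winner of the match containing $i_{r-1}$ in round $r$ of the first tournament, with $i_r=i_{r-1}$ after a bye. Then $i_{s+1}=J$.

Given the earlier rounds, $i_{r-1}$ and its opponents are fixed. For each opponent $j$, apply Lemma 2 to $\ell_{i_{r-1}}-\ell_j$ with $\theta=\theta_r/32$ and $u=u_r$. The sample mean of this difference is nonnegative if $j$ wins. Outside the failure events, therefore,
$$\Delta_{i_r}\le\Delta_{i_{r-1}}+\frac{\theta_r}{32}\,d(i_{r-1},i_r)^2+\frac{32u_r}{\theta_rn_r}.$$
This also holds trivially when $i_r=i_{r-1}$.

Let $j_0$ be a member of the chain $i_0,\dots,i_{s+1}$ farthest from $J$, and put $\rho=d(J,j_0)$. Every step of the chain has length at most $2\rho$. Summing the last display shows that every member has $\Delta_{i_r}\le\rho^2/8+32\varepsilon$. Applying this to both $J$ and $j_0$ gives
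$$f_{j_0}(1/8)\le32\varepsilon. \tag{10}$$

**Finding a partner.** Condition on the first tournament, which fixes $J$ and $j_0$. Let $j_r$ be the winner of the match containing $j_{r-1}$ in round $r$ of the second tournament, with the same convention for byes. Then $j_{s+1}=I$.

Let $X_j$ be the variable in (4), and let $\overline X_j$ be its sample mean. Since $\gamma_r\le1/4$, we have $|X_j|\le|\ell_j-\ell_J|\le1$. Thus
$$\mathbb EX_j^2\le d(J,j)^2,\qquad\mathbb EX_j=f_j\Big(\frac{\gamma_{r-1}+\gamma_r}2\Big)-\Delta_J .$$
Apply Lemma 2 with $\theta=\theta_r/16=(\gamma_r-\gamma_{r-1})/2$ and $u=u_r$, once to $X_{j_{r-1}}$ and once to $-X_j$ for each opponent $j$. Outside the failure events,
$$\overline X_{j_{r-1}}\le f_{j_{r-1}}(\gamma_{r-1})-\Delta_J+\frac{16u_r}{\theta_rn_r},\qquad\overline X_j\ge f_j(\gamma_r)-\Delta_J-\frac{16u_r}{\theta_rn_r}.$$
If an opponent wins, comparing the two scores gives
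$$f_{j_r}(\gamma_r)\le f_{j_{r-1}}(\gamma_{r-1})+\frac{32u_r}{\theta_rn_r}.$$
The same inequality holds when $j_r=j_{r-1}$, because $f_j$ is nonincreasing. Summing over $r$ and using (10) yields $f_I(1/4)\le f_I(\gamma_{s+1})\le64\varepsilon$.

We applied Lemma 2 at most three times for each $r\le s$ and at most $2m$ times for $r=s+1$. The total failure probability is at most $3\sum_{r\ge1}\delta2^{-r}/6+\delta/2=\delta$. ∎

### D.2 The lower bound

We again treat the two terms separately and average over a random instance.

**The term $(K/m)\log(1/\delta)$.** Put $\epsilon=\min\{1/2,\,K\log_2(1/\delta)/(8mT)\}$. Let $Y=0$. A uniformly random expert $i^\star$ advises $0$ with probability $\epsilon$, and all other advice is $1$. Then $\mathcal E(w)=\epsilon(1-w_{i^\star})^2$.

Fix the learner's randomness, and consider its run when all advice is $1$. At least half the experts are observed at most $2mT/K$ times, and at most one receives output weight above $1/2$. With probability at least $1/2-1/K\ge1/4$, the expert $i^\star$ is in the first group and has weight at most $1/2$.

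Given this event, the actual run coincides with that run with probability at least
$$(1-\epsilon)^{2mT/K}\ge4^{-2\epsilon mT/K}\ge\sqrt\delta .$$
Hence $\mathcal E(w)\ge\epsilon/4$ with probability at least $\sqrt\delta/4\ge\delta$.

**The term $\log K$.** This term is classical (Tsybakov, 2003), and we include a short proof. Let $n=\lfloor\log_2K\rfloor$ and $\epsilon=\min\{1,n/(2T)\}$. Let $X$ equal each point of $[n]$ with probability $\epsilon/n$, and equal $0$ otherwise. Assign every string $\sigma\in\{0,1\}^n$ to at least one expert, which advises $\sigma_X$, with $\sigma_0=0$. Let $Y=\sigma^\star_X$ for a uniformly random string $\sigma^\star$. The best expert has zero risk.

Reveal $(X,Y)$ on every training sample, which can only help the learner. Each point of $[n]$ is absent from the sample with probability at least $1/2$. If it is absent, the learner's squared error there is at least $1/4$ with probability at least $1/2$. The number of points with such an error is at most $n$ and has mean at least $n/4$. It is therefore at least $n/8$ with probability at least $1/7>\delta$. On that event, $\mathcal E(w)\ge\epsilon/32$. ∎

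## E Proof of Theorem 6

### E.1 Value feedback

For losses in $[0,1]$,
$$\min\{\ell_i,\ell_j\}=\frac{\ell_i+\ell_j}2-\frac{|\ell_i-\ell_j|}2\le\frac{\ell_i+\ell_j}2-\frac{(\ell_i-\ell_j)^2}4 .$$
Playing the better of two arms thus satisfies (1) with $c=1$, and the proof of Theorem 3 applies.

Split the arms into $\lfloor m/2\rfloor$ nearly equal groups, each of size between $2$ and $4K/m$. Run Algorithm 1 with two observations in each group, and probe all the requested arms. The learner's loss is at most that of the copy whose group contains the best arm. Integrating (3) for that copy gives expected regret $O(K/m)$. The regret is also at most $T$.

For the lower bound, give a uniformly random arm loss $0$ and all other arms loss $1$. The regret is nonnegative. With probability at least $1/2$, that arm is not probed in the first $\min\{T,\lfloor K/(2m)\rfloor\}$ rounds. ∎

### E.2 Winner feedback

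The upper bound follows by probing one arm per round and using the algorithm of Audibert and Bubeck (2009), whose expected regret is $O(\sqrt{KT})$ against oblivious adversaries. The lower bound hides small gaps behind noise shared by all arms, as in Gerchinovitz and Lattimore (2016).

**The instance.** Let $\Phi$ be the standard normal distribution function. Put $\epsilon=\epsilon_0\sqrt{K/T}$ for a small universal constant $\epsilon_0\le1/40$. In each round, independently draw $U\sim\mathcal N(0,1)$ and fair bits $X_0,X_1,\dots,X_K$. In environment $i\in\{0,\dots,K\}$, arm $j$ has loss
$$\ell_j=\Phi\big(U-\epsilon X_j(1+7X_i)\big).$$
Let $N_i$ count the rounds in which arm $i$ is probed.

**Regret in environment $i\ge1$.** Define $A(z)=1/2-\mathbb E\Phi(U-z)=\Phi(z/\sqrt2)-1/2$. Since $A(z)/z\to1/(2\sqrt\pi)$ as $z\to0$, we may choose $\epsilon_0$ so that $A(8\epsilon)\ge6A(\epsilon)$ and $A(8\epsilon)\ge\epsilon$.

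Arm $i$ has mean loss $1/2-A(8\epsilon)/2$. If arm $i$ is not probed, the learner's mean loss is at least
$$\frac12-\frac38\big(A(8\epsilon)+A(\epsilon)\big)\ge\frac12-\frac7{16}A(8\epsilon).$$
If arm $i$ is probed, the learner's mean loss is at least $1/2-A(8\epsilon)/2-A(\epsilon)/4$. Consequently,
$$\mathbb E_i\operatorname{Reg}_T(i)\ge A(8\epsilon)\Big(\frac{T-\mathbb E_iN_i}{16}-\frac{\mathbb E_iN_i}{24}\Big)\ge\frac{A(8\epsilon)}{16}\,\big(T-2\,\mathbb E_iN_i\big). \tag{11}$$

**Information in the feedback.** When the learner probes $j$ and $k$, which may coincide, reveal $X_j$, $X_k$ and
$$U-\epsilon\max\{X_j,X_k\}(1+7X_i).$$
These values determine the winner and its loss by a rule that does not depend on $i$. If arm $i$ is not probed, they have the same law in environments $0$ and $i$.

If arm $i$ is probed, condition on the two revealed bits. In environment $i$, the last value is Gaussian with unit variance. In environment $0$, it is a mixture of unit-variance Gaussians whose means differ from that mean by at most $7\epsilon$. By convexity, the relative entropy is at most $49\epsilon^2/2$. The chain rule then gives, for the laws of the transcripts,
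$$\operatorname{KL}(P_0\Vert P_i)\le\tfrac{49}2\,\epsilon^2\,\mathbb E_0N_i .$$

We finish as in Auer et al. (2002). Pinsker's inequality, Jensen's inequality and $\sum_iN_i\le2T$ give
$$\frac1K\sum_{i=1}^K\mathbb E_iN_i\le\frac{2T}K+T\,\frac{7\epsilon}2\sqrt{\frac{2T}K}\le\frac T8+\frac T8 .$$
By (11), some environment has expected regret at least $\epsilon T/32=\epsilon_0\sqrt{KT}/32$. ∎
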